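# Classifying Blurred Data in Gaussian Noise: Light-Tailed Random Signals Admit the Same Minimax Rate as Fixed Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classification of curves or images $Y=TX+R\xi$, where $T$ is a blur and $R\xi$ is independent stationary Gaussian noise on a periodic domain. We assume that a Besov norm of order $\beta>0$ of the whitened signal $R^{-1}TX$ is bounded or has sufficiently light tails. If each population consists of one fixed signal, the minimax excess risk with $n$ training observations per population is of order $n^{-\beta/(2\beta+1)}$. We show that this rate is attainable, without logarithmic loss, when the two signal distributions are otherwise arbitrary, and without knowledge of $T$, $R$ or $\beta$. The reason is that the set of all such Gaussian mixtures has metric entropy of the same order as a Besov ball. For known noise and bounded signals we give a polynomial-time method. We also show that mixing preserves the entropy exponent of every compact, convex, symmetric signal class for which that exponent is positive and finite.

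**Keywords:** Bayes classifier; Deconvolution; Functional data; Gaussian mixture; Metric entropy; Moment tensor

## 1. INTRODUCTION

Suppose that curves or images from two populations are recorded as $Y=TX+\delta$, where $X$ is a random signal, $T$ is a blur and $\delta$ is correlated noise. Carroll, Delaigle, and Hall (2012) asked how such data should be processed before they are classified, and argued against inverting $T$. Their theory absorbs the variation of $X$ about its mean into a stationary error. It shows that the centroid classifier does best after whitening, and that cross-validation can select a transform from a parametric family.

This leaves open how well one can classify in the original model, where $X$ may have any distribution. An aerosol cloud or an imaged object can vary in position, shape and intensity, and the two populations may have equal means and covariances. The Bayes classifier is then a nonlinear functional of a whole image. How many training images are needed to approach its error rate?

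Earlier work suggests a wide gap between this problem and that of two fixed signals. For fixed Sobolev signals in white noise, Gadat, Gerchinovitz, and Marteau (2020), following Cadre (2013), found the minimax rate $n^{-\beta/(2\beta+1)}$ up to logarithmic factors, and faster rates for separated signals. Wang et al. (2021) treated Gaussian populations. For general nonparametric functional classification, optimal rates are logarithmic (Meister 2016). The work closest to ours is that of Delaigle and Meister (2021), who discovered that Gaussian contamination permits polynomial rates for functional density estimation, and proposed a plug-in classifier. They assumed known noise, bounded signals and exponential decay of the second-moment operator, and their upper and lower exponents differ. Our smoothness condition is polynomial and concerns individual signals, so the two settings are not nested.

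There is also a large literature on Gaussian location mixtures. In dimension $p$, squared Hellinger rates for general mixing distributions are roughly $(\log n)^p/n$ (Saha and Guntuboyina 2020; Kim and Guntuboyina 2022; see also Jia, Polyanskiy, and Wu 2023). Such bounds are uninformative when $p$ is a power of $n$, as it must be here. Doss et al. (2023) obtained the rate $p/n$ for a fixed number of bounded components, using the low rank of moment tensors, and He and Cheng (2026) studied polynomial-time estimation in that setting. Han, Shen, and Wu (2026) and Do and Dao (2026) use Hermite moment expansions for nonparametric mixtures. We too use moment tensors, in infinite dimension and with no limit on the number of components.

Our main result is that, under Gaussian noise and a tail condition on the smoothness norm of the signal, there is no gap in rate. Arbitrary signal distributions, an unknown blur and an unknown noise spectrum together change the minimax excess risk by a constant factor. That constant can be large when the signal-to-noise ratio is high, so the result concerns rates and not performance in small samples.

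Section 2 describes the model and two classifiers, and Section 3 gives their properties. Proofs are in the Appendix.

## 2. METHODS

### 2.1 Model and Classification Problem

We observe $n\ge3$ independent functions from each of two equally likely populations, $\Pi_1$ and $\Pi_2$. Each has the form $Y=TX+R\xi$ on the $d$-dimensional torus. Here $\xi$ is Gaussian white noise independent of $TX$, and $R$ is the positive square root of a stationary covariance common to both populations. In the sine and cosine basis, ordered by frequency, the model becomes
$$Y_k=\sigma_k(\theta_k+\xi_k),\qquad k=1,2,\ldots,\tag{2.1}$$
where the $\xi_k$ are independent $N(0,1)$ and the $\sigma_k>0$ are arbitrary. The whitened signal $\theta=R^{-1}TX\in\ell^2$ has distribution $G_j$ in $\Pi_j$. We write $P_G$ for the law of $\theta+\xi$ when $\theta\sim G$.

All our results concern (2.1). The upper bounds also cover a periodic lattice of any size, since pure noise coordinates can be appended to the data.

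Let $e(\mathcal C)$ be the error rate of a classifier $\mathcal C$ given the training data, and let $e^*$ be the Bayes error rate. The excess risk is $\mathcal E(\mathcal C)=E\{e(\mathcal C)\}-e^*$.

Put $B_l=\{k:2^l\le k<2^{l+1}\}$ for $l\ge0$, and define
$$\|\theta\|_\beta=\sup_{l\ge0}2^{l\beta}\|\theta_{B_l}\|,\qquad \mathcal B(\beta,\rho)=\{\theta:\|\theta\|_\beta\le\rho\},$$
$$\mathcal G(\beta,\rho,a)=\big\{G:E_G\exp\{(\|\theta\|_\beta/\rho)^a\}\le e\big\},\qquad a_0(\beta)=\frac2{2\beta+1}.$$
The ball $\mathcal B(\beta,\rho)$ contains the Sobolev ellipsoid $\sum k^{2\beta}\theta_k^2\le\rho^2$, and $\mathcal G(\beta,\rho,a)$ contains every distribution on that ball.

### 2.2 Classification When Both Transforms Are Unknown

Take three disjoint parts of size $\nu=\lfloor n/3\rfloor$ from each training sample.

**Step 1: Standardize.** Let $\hat\sigma_k^2$ be the average of $Y_k^2$ over the first part of the sample from $\Pi_1$. Transform all other observations, including the one to be classified, to $Z_k=Y_k/\hat\sigma_k$.

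**Step 2: Fit mixtures.** Consider the pairs $(b,J)$, where $b=i/\log n$ and the integers $i,J$ satisfy $1\le i\le(\log n)^2$ and $1\le J\le\log n$. For each pair put $N=\lceil n^{1/(2b+1)}\rceil$ and $\epsilon=n^{-b/(2b+1)}$. Let $P_{G,v}$ be the law of $\{e^{-v_k}(\theta_k+\xi_k)\}_{k\le N}$. Fix a smallest $\epsilon$-net, in total variation, of
$$\mathcal Q_{b,J}=\big\{P_{G,v}:G\in\mathcal G(b,J,a_0(b)+1/J),\ \|v\|_b\le J\big\},$$
with densities $f_1,\ldots,f_M$. Following Yatracos (1985), let $\hat f_j$ be the member that minimizes the largest discrepancy, over the sets $\{f_i>f_{i'}\}$, from the empirical law of the second part of sample $j$. The candidate classifier for $(b,J)$ chooses $\Pi_1$ when $\hat f_1>\hat f_2$.

**Step 3: Validate.** Let $\hat{\mathcal C}$ be a candidate with the fewest errors on the third parts.

**Remark 1:** The classifier is unchanged if the data are first passed through any filter with a positive transfer function, so deconvolution by such a filter has no effect on it. The nets are very large, and we do not claim that $\hat{\mathcal C}$ can be computed efficiently.

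### 2.3 An Explicit Classifier When the Noise Is Known

If the $\sigma_k$ are known we may take them equal to 1. Let $\gamma$ be the law of $\xi$, and put $p_G=dP_G/d\gamma$. We estimate $p_G$ from $n$ observations, for $G$ supported on $\mathcal B(\beta,\rho)$.

For $\mathbf k=(k_1,\ldots,k_m)$, let $\mathrm{He}_{\mathbf k}(y)=\prod_k\mathrm{He}_{\alpha_k}(y_k)$. Here $\alpha_k$ counts the occurrences of $k$ in $\mathbf k$, and $\mathrm{He}_i$ is the monic Hermite polynomial of degree $i$. Then
$$p_G=1+\sum_{m\ge1}\sum_{\mathbf k}M_{\mathbf k}\frac{\mathrm{He}_{\mathbf k}}{\sqrt{m!}},\qquad M_{\mathbf k}=\frac{E(\theta_{k_1}\cdots\theta_{k_m})}{\sqrt{m!}}=\frac{E\,\mathrm{He}_{\mathbf k}(Y)}{\sqrt{m!}}.\tag{2.2}$$

For $\lambda=(l_1,\ldots,l_m)$, consider the $D_\lambda=2^{l_1+\cdots+l_m}$ coefficients with $\mathbf k\in B_{l_1}\times\cdots\times B_{l_m}$. Arrange them in a matrix $M_\lambda$ as follows. Rank the $m$ positions by decreasing $l_i$, and let those of even rank index the rows and those of odd rank index the columns. Since $M_\lambda$ is an average of matrices of rank at most one, its nuclear norm is at most
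$$r_\lambda=\rho^mD_\lambda^{-\beta}/\sqrt{m!}.$$

If $m\le\log n$ and $D_\lambda\le n$, estimate $M_\lambda$ by sample means, and project the estimate in Frobenius norm onto the nuclear norm ball of radius $r_\lambda$. This amounts to soft thresholding of singular values. Estimate the other $M_\lambda$ by zero. Substitution in (2.2) gives an estimator $\hat p$.

At most $2n^2$ matrices are estimated, and each has at most $n$ entries. The computation is therefore polynomial in $n$.

To classify, omit Step 1. In Step 2 use this estimator, computed from the second parts with $(b,J)$ in place of $(\beta,\rho)$. Then apply Step 3, and call the result $\tilde{\mathcal C}$.

## 3. THEORY

### 3.1 Main Assumptions

Our main assumption is that $G_1,G_2\in\mathcal G(\beta,\rho,a)$ with $a>a_0(\beta)$. Since $a_0(\beta)<2$, Gaussian tails always suffice.

For example, let $T$ be a convolution, and suppose that the transfer function of $R^{-1}T$ is $O\{(1+|t|)^{-\kappa}\}$. The $k$th frequency is of order $k^{1/d}$. Hence $\|\theta\|_\beta$ is at most a constant times the Sobolev norm of $X$ of order $s$, where $\beta=(s+\kappa)/d>0$. The assumption holds for some $\rho$ if that norm is bounded. By Fernique's theorem, it also holds if $X$ is a Gaussian element of the Sobolev space.

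When $\kappa>0$ we may take $s=0$, so that the signals need have no smoothness at all. The blur may also vary at random between images, provided the bound on its transfer function is uniform.

### 3.2 Minimax Rate of Classification

**Theorem 1.** Assume (2.1), and let $\beta,\rho,a>0$. The constants $c,C>0$ depend only on these three numbers.

(a) If $a>a_0(\beta)$, then for all $G_1,G_2\in\mathcal G(\beta,\rho,a)$ and all positive $(\sigma_k)$,
$$\mathcal E(\hat{\mathcal C})\le Cn^{-\beta/(2\beta+1)}.$$

(b) Even if $(\sigma_k)$ is known and $G_1,G_2$ are point masses in $\mathcal B(\beta,\rho)$, every classifier has maximum excess risk at least $cn^{-\beta/(2\beta+1)}$.

(c) If $a<a_0(\beta)$, every classifier has maximum excess risk over $G_1,G_2\in\mathcal G(\beta,\rho,a)$ at least $c\exp\{-C(\log n)^{a/a_0(\beta)}\}$.

Part (a) is the main result. Part (b) is essentially the lower bound of Gadat, Gerchinovitz, and Marteau (2020), and we include a short proof. Part (c) shows that the threshold on the tails cannot be lowered, because below it no polynomial rate is possible. We do not treat $a=a_0(\beta)$.

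### 3.3 Entropy of the Class of Mixtures

Let $\mathcal N(A,\epsilon)$ be the smallest number of balls of radius $\epsilon$ that cover $A$. For probability laws we use the Hellinger distance, given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 2.** Let $\beta,\rho>0$, $a>a_0(\beta)$ and $\mathcal P=\{P_G:G\in\mathcal G(\beta,\rho,a)\}$. Then
$$\log\mathcal N(\mathcal P,\epsilon)\asymp\epsilon^{-1/\beta}\quad\text{as }\epsilon\to0.$$
The minimax squared Hellinger risk for estimating $P\in\mathcal P$ from $n$ observations is of exact order $n^{-2\beta/(2\beta+1)}$.

These are also the orders for a single Gaussian law with mean in $\mathcal B(\beta,\rho)$. To see why, consider the second moments that link two frequency bands of sizes $K\le L$. There are $KL$ of them. However, they form an average of rank-one matrices, and the set of such averages has the Gaussian width of a ball of dimension only about $L$. Consequently the dominant moments, of every order, are those in which a single index has high frequency.

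### 3.4 Properties of the Explicit Estimator

Write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$. Call a density estimator linear if it equals $n^{-1}\sum_i\phi_n(Y^{(i)})$, where $Y^{(1)},\ldots,Y^{(n)}$ are the observations and $\phi_n$ is a nonrandom map into $L^2(\gamma)$.

**Theorem 3.** Assume (2.1) with $\sigma_k=1$, and let the signal distributions be supported on $\mathcal B(\beta,\rho)$.

(a) For a constant $C$ depending only on $\beta$ and $\rho$,
$$E\|\hat p-p_G\|_\gamma^2\le Cn^{-2\beta/(2\beta+1)},\qquad\mathcal E(\tilde{\mathcal C})\le Cn^{-\beta/(2\beta+1)}.$$

(b) For every $A>0$ and all sufficiently large $n$, every linear estimator $\tilde p$ satisfies
$$\sup_GE\|\tilde p-p_G\|_\gamma^2\ge(\log n)^An^{-2\beta/(2\beta+1)}.$$

Part (b) covers the series estimator of Delaigle and Meister (2021) with any nonrandom basis and weights. Under their loss, a nonlinear step is needed to obtain the exact rate.

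### 3.5 General Convex Signal Classes

The next result requires neither a convolution nor a Besov ball. It applies, for instance, to the image of a symmetric convex set of signals under a spatially varying blur, when that image is compact. Define the entropy exponent
$$q(A)=\limsup_{\epsilon\to0}\frac{\log\log\mathcal N(A,\epsilon)}{\log(1/\epsilon)}.$$

**Theorem 4.** Assume (2.1) with known $(\sigma_k)$. Let $\Theta\subset\ell^2$ be a known compact, convex, symmetric set with $q=q(\Theta)\in(0,\infty)$. Then $\{P_G:G(\Theta)=1\}$ has entropy exponent $q$. Moreover, the minimax excess risk $\mathcal E_n$ satisfies
$$\limsup_{n\to\infty}\frac{\log\mathcal E_n}{\log n}=-\frac1{2+q},$$
both when $G_1,G_2$ range over point masses in $\Theta$ and when they range over all distributions on $\Theta$.

## APPENDIX: TECHNICAL ARGUMENTS

### A.1 Preliminary Results

Constants $c,C$ may change from line to line. Put
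$$u=\frac{2\beta}{2\beta+1},\qquad\eta=\frac12\min(u,1-u),$$
and note that $u=2\beta(1-u)$. The constants in the upper bounds for Theorems 2 and 3 stay bounded when $\beta$ ranges over a compact subset of $(0,\infty)$, with $\rho$ and $a-a_0(\beta)$ fixed. Centers of a cover can always be moved into the covered set by doubling the radius.

Let $p_\theta(y)=\exp(\langle\theta,y\rangle-\|\theta\|^2/2)$, so that $p_G=\int p_\theta\,dG$. In the orthonormal Hermite basis $(h_\alpha)$ of $L^2(\gamma)$ we have $p_\theta=\sum_\alpha\theta^\alpha h_\alpha/\sqrt{\alpha!}$.

Nelson's hypercontractive inequality (Janson 1997, chap. 5) states that, if $f$ has Hermite components $f_m$ of degree $m$, then
$$\|f\|_{L^t(\gamma)}^2\le\sum_m(t-1)^m\|f_m\|_\gamma^2,\qquad t\ge2.\tag{A.1}$$

Suppose that $G$ and $G'$ are supported on $\{\|\theta\|\le r\}$. Jensen's inequality gives $\int p_G^{-2}d\gamma\le e^{3r^2}$. Also $H^2(P_G,P_{G'})\le\int(p_G-p_{G'})^2p_G^{-1}d\gamma$. The Cauchy–Schwarz inequality and (A.1) with $t=4$ therefore yield
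$$H(P_G,P_{G'})\le e^{3r^2/4}\|p_{\sqrt3G}-p_{\sqrt3G'}\|_\gamma,\tag{A.2}$$
where $\sqrt3G$ is the law of $\sqrt3\theta$.

For probability vectors $\pi$ and $\pi'$, convexity of $H^2$ and the data processing inequality give
$$H\Big(\sum\pi_iP_i,\sum\pi_i'Q_i\Big)\le\Big\{\sum\pi_iH^2(P_i,Q_i)\Big\}^{1/2}+\|\sqrt\pi-\sqrt{\pi'}\|.\tag{A.3}$$

We use two standard statistical facts. First, the plug-in classifier based on estimates $\hat f_j$ of the class densities $f_j$ has error rate at most $e^*+\frac12\sum_j\|\hat f_j-f_j\|_1$. Second, Yatracos' estimator, based on $M$ candidates and $\nu$ observations from any density $f$, satisfies
$$E\|\hat f-f\|_1\le3\min_i\|f_i-f\|_1+C\{(1+\log M)/\nu\}^{1/2};\tag{A.4}$$
see Devroye and Lugosi (2001, chaps. 6 and 7).

The Gaussian width of a bounded set $A$ is $w(A)=E\sup_{x\in A}\langle g,x\rangle$, where $g$ is standard normal. It is unchanged on passing to the closed convex hull.

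**Lemma 1.** If $A\subset\mathbb R^D$, $w(A)\le W$ and $0<s\le1$, then
$$\log\mathcal N(A,\delta)\le C_sD\{W^2/(D\delta^2)\}^s.$$

*Proof.* Put $z=W^2/(D\delta^2)$. Sudakov's inequality gives the bound $CDz$, which suffices when $z\le1$. For $z>1$, apply Urysohn's inequality to the $\delta/2$-neighborhood of the convex hull of $A$. Comparing volumes shows that a $\delta$-separated subset of $A$ has at most $(1+C\sqrt z)^D$ points, and $\log(1+C\sqrt z)\le C_sz^s$. Both inequalities are in Pisier (1989). ∎

Now let the signal space be an orthogonal sum of spaces $V_l$, $l\ge0$, with $\dim V_l\le d_l$. Write $\theta_{(l)}$ for the component of $\theta$ in $V_l$, and use coordinates adapted to this decomposition.

Let $\mathbf m=(m_l)$ be a finitely supported sequence of nonnegative integers, with $|\mathbf m|=\sum m_l$ and $\mathbf m!=\prod m_l!$. Let $\mathcal H_{\mathbf m}$ be the span of those $h_\alpha$ that have degree $m_l$ in $V_l$ for every $l$. These spaces are mutually orthogonal, and
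$$\dim\mathcal H_{\mathbf m}\le D_{\mathbf m}:=\prod_l\binom{d_l+m_l-1}{m_l}.$$

**Lemma 2.** Suppose that the projection of a bounded set $S$ on $V_l$ lies in the centered ball of radius $r_l$ and has width at most $w_l$. For $\mathbf m\ne0$, let $A_{\mathbf m}$ be the projection of $\{p_G:G(S)=1\}$ on $\mathcal H_{\mathbf m}$. Then $A_{\mathbf m}$ lies in the centered ball of radius $r_{\mathbf m}=\prod r_l^{m_l}/\sqrt{\mathbf m!}$, and
$$w(A_{\mathbf m})\le r_{\mathbf m}|\mathbf m|^{3/2}\max_{l:m_l>0}(w_l/r_l).$$

*Proof.* This is an inequality of Chevet's type (Chevet 1978). By convexity it suffices to consider point masses.

The projections of $p_\theta$ and $p_{\theta'}$ have inner product $\prod_l\langle\theta_{(l)},\theta'_{(l)}\rangle^{m_l}/\mathbf m!$. They can thus be identified isometrically with the tensors $\bigotimes_l\theta_{(l)}^{\otimes m_l}/\sqrt{\mathbf m!}$, which gives the radius.

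Change one tensor factor at a time and apply the Cauchy–Schwarz inequality. The squared distance between two such tensors is then at most
$$r_{\mathbf m}^2|\mathbf m|\sum_lm_l\|\theta_{(l)}-\theta'_{(l)}\|^2/r_l^2.$$
The Sudakov–Fernique comparison with the process $r_{\mathbf m}|\mathbf m|^{1/2}\sum_l\sqrt{m_l}\langle g_{(l)},\theta_{(l)}\rangle/r_l$ gives the bound on the width. ∎

Define $\psi(x,y)=\min(x^{1-\eta}y^\eta,x^\eta y^{1-\eta})$.

**Lemma 3.** For $x,y>0$, we have $\sum_{l\ge0}\psi(2^lx,2^{-2l\beta}y)\le Cx^uy^{1-u}$.

*Proof.* Put $z_l=2^{l(2\beta+1)}x/y$. The $l$th term equals $x^uy^{1-u}\min(z_l^{1-u-\eta},z_l^{\eta-u})$. Sum the two geometric series on either side of $z_l=1$. ∎

Finally we record a covering of $\mathcal B(\beta,\rho)$. For each $l\le L$, cover its $l$th block by at most $(3\cdot2^{(L-l)(\beta+1)})^{2^l}$ balls of radius $\rho2^{-L\beta-(L-l)}$. Taking products shows that
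$$\begin{gathered}\text{the projection of }\mathcal B(\beta,\rho)\text{ on }B_0\cup\cdots\cup B_L\text{ is covered}\\ \text{by }\exp(C2^L)\text{ balls of radius }\sqrt2\,\rho2^{-L\beta}.\end{gathered}\tag{A.5}$$
The remaining coordinates have norm at most $C\rho2^{-L\beta}$. Hence $\log\mathcal N\{\mathcal B(\beta,\rho),\epsilon\}\le C(\rho/\epsilon)^{1/\beta}$.

### A.2 Proof of Theorem 2

**Step 1: A normalized class.** Let $K\ge1$ be an integer, let $\dim V_l\le d_l=K2^l$, and put
$$S_K=\{\theta:\|\theta_{(l)}\|^2\le K2^{-2l\beta}\text{ for all }l\}.$$
We prove that, for all $\epsilon>0$,
$$\log\mathcal N(\{P_G:G(S_K)=1\},\epsilon)\le e^{CK}\epsilon^{-1/\beta}.\tag{A.6}$$
On $S_K$ we have $\|\theta\|^2\le CK$. By (A.2), it is enough to prove the same bound in $L^2(\gamma)$ for mixtures over $\sqrt3S_K$. We apply Lemma 2 with $r_l^2=3K2^{-2l\beta}$ and $w_l=r_l\sqrt{d_l}$.

Fix $t>0$. For $\mathbf m\ne0$, let $l$ be the largest index with $m_l>0$, and obtain $\mathbf m'$ by reducing $m_l$ by one. The pair $(\mathbf m',l)$ determines $\mathbf m$. Set
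$$x=\frac{D_{\mathbf m'}d_l}{t},\qquad y=r_{\mathbf m'}^2r_l^2,\qquad\chi=\frac{|\mathbf m|^3}{D_{\mathbf m'}},\qquad\delta_{\mathbf m}^2=\chi^\eta\psi(x,y).$$
Then $A_{\mathbf m}$ has dimension at most $tx$, squared radius at most $y$, and squared width at most $tx\chi y$. We claim that
$$\log\mathcal N(A_{\mathbf m},\delta_{\mathbf m})\le Ct\delta_{\mathbf m}^2.\tag{A.7}$$
There are three cases.

- If $y\ge x$, then $\delta_{\mathbf m}^2=x(\chi y/x)^\eta$. Lemma 1 with $s=\eta/(1-\eta)$ gives (A.7).
- If $y<x$ and $\chi x\ge y$, then $\delta_{\mathbf m}^2=y(\chi x/y)^\eta\ge y$, so one ball suffices.
- If $y<x$ and $\chi x<y$, Lemma 1 with $s=1$ gives the bound $Ctx\chi y/\delta_{\mathbf m}^2=Ct\delta_{\mathbf m}^2(\chi x/y)^{1-2\eta}\le Ct\delta_{\mathbf m}^2$.

For fixed $\mathbf m'$, sum over $l$ using Lemma 3. Since $|\mathbf m|^3\le8^{|\mathbf m'|}$, we obtain
$$\sum_{\mathbf m\ne0}\delta_{\mathbf m}^2\le CKt^{-u}\sum_{\mathbf m'}8^{\eta|\mathbf m'|}D_{\mathbf m'}^{u-\eta}r_{\mathbf m'}^{2(1-u)}\le CKt^{-u}\prod_{l\ge0}F_l,$$
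where
$$F_l=\sum_{i\ge0}\binom{d_l+i-1}{i}^{u-\eta}\Big\{\frac{(8r_l^2)^i}{i!}\Big\}^{1-u}.$$

Put $\tau_l=2^{-1-l\eta/2}$ and $z_l=2^{-l}\tau_l$, and define $\zeta_l$ by $z_l^{u-\eta}\zeta_l^{1-u}\tau_l^\eta=1$. Then $\zeta_l\le4^\beta2^{2l\beta-l\eta/2}$. It follows that $r_l^2\zeta_l\le CK\tau_l$, and also $d_lz_l=K\tau_l$.

Multiply the $i$th term of $F_l$ by $(z_l^{u-\eta}\zeta_l^{1-u}\tau_l^\eta)^i=1$, and apply Hölder's inequality with weights $u-\eta$, $1-u$ and $\eta$. This gives
$$F_l\le(1-z_l)^{-d_l(u-\eta)}\exp\{8(1-u)r_l^2\zeta_l\}(1-\tau_l)^{-\eta}\le\exp(CK\tau_l).$$
Since $\sum\tau_l<\infty$, we conclude that $\sum\delta_{\mathbf m}^2\le e^{CK}t^{-u}$.

The component of $p_G$ in $\mathcal H_0$ is always 1. By (A.7), the product of the covers of the $A_{\mathbf m}$ has squared radius at most $e^{CK}t^{-u}$ and log-cardinality at most $Ce^{CK}t^{1-u}$. Choose $t$ so that $e^{CK}t^{-u}=\epsilon^2$. Because $(1-u)/u=1/(2\beta)$, this proves (A.6).

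**Step 2: Bounded signals.** Let $r\ge1$. Take the least $L\ge0$ with $2^L\ge r^{a_0(\beta)}$, and put $K=2^{L+1}$. Then $2r^22^{-2L\beta}\le K\le4r^{a_0(\beta)}$.

Let $V_0$ consist of the coordinates in $B_0\cup\cdots\cup B_L$, and let $V_l$ consist of those in $B_{L+l}$ for $l\ge1$. By (A.5), $\mathcal B(\beta,r)$ can be partitioned into $M\le e^{CK}$ Borel sets, each contained in a translate of $S_K$.

Decompose $G$ according to this partition. Hellinger distance is translation invariant, so (A.6) applies to each component. For $\epsilon\le1$, the square roots of the weight vectors have an $\epsilon$-net of size at most $(3/\epsilon)^M$. Now (A.3) gives
$$\log\mathcal N(\{P_G:G\{\mathcal B(\beta,r)\}=1\},\epsilon)\le\exp(Cr^{a_0(\beta)})\,\epsilon^{-1/\beta}.\tag{A.8}$$
This holds for every $\epsilon>0$, since $H\le\sqrt2$.

**Step 3: Unbounded signals.** Decompose $G\in\mathcal G(\beta,\rho,a)$ over the shells $i-1\le\|\theta\|_\beta<i$, for $i\ge1$. Their probabilities satisfy
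$$\pi_i\le\bar\pi_i:=\exp[1-\{(i-1)/\rho\}^a].$$
Cover the $i$th component to accuracy $\epsilon/(i\sqrt{\bar\pi_i})$ using (A.8). Cover the range of $\sqrt{\pi_i}$ by $\lceil i\sqrt{\bar\pi_i}/\epsilon\rceil$ intervals of length $\epsilon/i$, noting that $\log\lceil z\rceil\le Cz^{1/\beta}$ for $z>0$.

By (A.3), this yields a $C\epsilon$-cover of $\mathcal P$ with log-cardinality at most
$$C\epsilon^{-1/\beta}\sum_{i\ge1}\exp(Ci^{a_0(\beta)})\,(i\sqrt{\bar\pi_i})^{1/\beta}.$$
The series converges because $a>a_0(\beta)$.

**Step 4: Remaining assertions.** For large $K=2^L$, the block $B_L$ contains $e^{cK}$ unit vectors $\omega_i$ with mutual distances at least $1/8$. If $r\le\min(1,\rho K^{-\beta})$, the points $r\omega_i$ lie in $\mathcal B(\beta,\rho)$. The corresponding Gaussian laws are $cr$-separated in Hellinger distance, which proves the lower bound on the entropy.

Their Kullback–Leibler divergences are at most $2r^2$. Fano's inequality, with $K\asymp n^{1/(2\beta+1)}$ and $r$ a small multiple of $K^{-\beta}$, gives the lower bound on the risk.

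For the upper bound, the minimax squared Hellinger risk is at most $C[\epsilon^2+\{1+\log\mathcal N(\mathcal P,\epsilon)\}/n]$ for every $\epsilon$ (Birgé 1983). Take $\epsilon=n^{-\beta/(2\beta+1)}$. ∎

### A.3 Proof of Theorem 1

**Part (a).** We may assume that $n$ is large. Let $b$ be the largest grid value not exceeding $\beta$. Then $\beta-b\le1/\log n$, so the associated $\epsilon$ and $N$ satisfy
$$\epsilon\le e\,n^{-\beta/(2\beta+1)},\qquad N\le2n\epsilon^2,\qquad N^{-\beta}\le\epsilon.$$

Fix a large integer $J$, depending only on $(\beta,\rho,a)$. For large $n$ we have $a':=a_0(b)+1/J\le a$ and $(\rho/J)^{a'}\le1/2$. Consequently
$$(\|\theta\|_b/J)^{a'}\le\{1+(\|\theta\|_\beta/\rho)^a\}/2,$$
and Jensen's inequality gives $G_1,G_2\in\mathcal G(b,J,a')$.

Put $v_k=\frac12\log(1+E_{G_1}\theta_k^2)$. Then $\|v_{B_l}\|\le E_{G_1}\|\theta_{B_l}\|^2\le C2^{-2l\beta}$. Thus $\|v\|_b\le J$ if $J$ is large enough, and $P_{G_j,v}\in\mathcal Q_{b,J}$ for $j=1,2$.

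For any $G$, $v'$ and $v''$,
$$\|P_{G,v'}-P_{G,v''}\|_1\le C(1+E_G\|\theta\|)\min(1,\|v'-v''\|),\tag{A.9}$$
where the last norm is taken over $k\le N$. To see this, rescale so that $v''=0$, and assume that $\|v'\|\le1$. Given $\theta$, the Kullback–Leibler divergence is
$$\tfrac12\sum_{k\le N}\{e^{-2v_k'}-1+2v_k'+(e^{-v_k'}-1)^2\theta_k^2\}\le C\|v'\|^2(1+\|\theta\|^2).$$
Pinsker's inequality and averaging over $\theta$ give (A.9).

Theorem 2, (A.5) and (A.9) now show that the net of $\mathcal Q_{b,J}$ has log-cardinality at most $C\epsilon^{-1/b}=Cn\epsilon^2$.

Given the first part of the data, $(Z_k)_{k\le N}$ has law $P_{G_j,\hat v}$ in $\Pi_j$, where $\hat v_k=\log(\hat\sigma_k/\sigma_k)$. The variable $\exp\{2(\hat v_k-v_k)\}$ has mean 1 and variance at most $C/n$. Since $\min(1,|\log z|)\le2|z-1|$,
$$E\min(1,\|\hat v-v\|^2)\le CN/n\le C\epsilon^2.$$
By (A.9) and (A.4), both fitted densities have expected $L^1$ error at most $C\epsilon$. The expected error rate of this candidate is therefore within $C\epsilon$ of the Bayes error rate based on $N$ coordinates.

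Setting $\theta_k=0$ for $k>N$ changes each $P_{G_j}$, in total variation, by at most $CE_{G_j}\|(\theta_k)_{k>N}\|\le CN^{-\beta}$. After this change the first $N$ coordinates are sufficient, and their law is as before. Hence the Bayes error rate based on them is at most $e^*+C\epsilon$.

Finally, there are at most $(\log n)^3$ candidates. By Hoeffding's inequality, validation adds $O\{(\log\log n/n)^{1/2}\}=O(\epsilon)$ to the risk. ∎

For the lower bounds we take $\sigma_k=1$.

**Lemma 4.** Let $\omega_1,\ldots,\omega_M$, with $M\ge16$, be unit vectors with mutual distances at least $1/8$. Suppose that $0<r\le1$ and $nr^2\le(\log M)/16$. Then every classifier has excess risk at least $cr$ for one of the pairs of fixed signals $(r\omega_i,-r\omega_i)$, where $c>0$ is absolute.

*Proof.* For pair $i$ the Bayes rule uses the sign of $\langle\omega_i,y\rangle$, and $|p_{r\omega_i}(y)-p_{-r\omega_i}(y)|\ge r|\langle\omega_i,y\rangle|$. The excess errors of any fixed rule for pairs $i\ne i'$ therefore sum to at least
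$$\frac r2E\big[\min(|\langle\omega_i,\xi\rangle|,|\langle\omega_{i'},\xi\rangle|)\,I\{\langle\omega_i,\xi\rangle\langle\omega_{i'},\xi\rangle<0\}\big]\ge2c'r.$$
The inequality holds because the two normal variables have correlation at most $127/128$. A rule thus has excess error below $c'r$ for at most one $i$.

The laws of the training data have mutual Kullback–Leibler divergences at most $4nr^2\le(\log M)/4$. By Fano's inequality, any estimator of $i$ errs with probability at least $1/2$ for some $i$. The lemma follows with $c=c'/2$. ∎

**Part (b).** Apply Lemma 4 to the vectors in Step 4 of Section A.2, with $K\asymp n^{1/(2\beta+1)}$ and $r$ a small multiple of $K^{-\beta}$. ∎

**Part (c).** Choose $K=2^L\asymp\log n$ so that $B_L$ contains $16n$ of the vectors $\omega_i$. The points $40\sqrt K\omega_i$ are $5\sqrt K$-separated, and each has $\|\cdot\|_\beta$-norm equal to $40K^{1/a_0(\beta)}$. Put
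$$\pi=\exp\{-(40K^{1/a_0(\beta)}/\rho)^a\}.$$

Group the points into $8n$ pairs. Use independent fair coins to give one point of each pair to each population. Let $G_j$ put mass $1-\pi$ at zero and spread mass $\pi$ uniformly over its points. Then $G_j\in\mathcal G(\beta,\rho,a)$.

A rule that chooses $\Pi_1$ on a set $A$ has error rate $\frac12-\frac12(P_{G_1}-P_{G_2})(A)$. Since $\|\xi_{B_L}\|\le2\sqrt K$ with probability at least $3/4$, classifying by the nearest of the $16n$ points gives $(P_{G_1}-P_{G_2})(A)\ge\pi/2$.

The training signals involve at most $2n$ pairs. Given which pairs these are, the other coins are independent of the training data. For a trained rule, the expectation of $(P_{G_1}-P_{G_2})(A)$ over the coins and the data is therefore at most $\pi/4$. The average excess risk is at least $\pi/8$. ∎

### A.4 Proof of Theorem 3

**Part (a).** For an array $A$ of order $m$, the norm of $\sum A_{\mathbf k}\mathrm{He}_{\mathbf k}/\sqrt{m!}$ in $L^2(\gamma)$ is the Frobenius norm of the symmetrization of $A$. It is therefore at most $\|A\|_F$. If $\Delta_\lambda$ denotes the error in estimating $M_\lambda$, it follows that
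$$\|\hat p-p_G\|_\gamma^2\le\sum_\lambda\|\Delta_\lambda\|_F^2.$$

The omitted matrices with $D_\lambda>n$ contribute at most
$$n^{-u}\sum_m\frac{\rho^{2m}}{m!}\Big\{\sum_l2^{-l(2\beta-u)}\Big\}^m\le Cn^{-u}.$$
Those with $m>\log n$ contribute at most $\sum_{m>\log n}C^m/m!\le C/n$.

Consider an estimated matrix, of size $D_1\times D_2$, and write $D=D_1D_2$. Put $s=\sum l_i-\max l_i$. The alternating assignment of positions ensures that $2^{s/2}\le D_1\le D_2$.

Let $U$ be the centered matrix of the values $\mathrm{He}_{\mathbf k}(Y)/\sqrt{m!}$. Since $\|p_G\|_\gamma\le C$, the Cauchy–Schwarz inequality and (A.1) with $t=8$ give
$$E\langle A,U\rangle^4\le\Lambda^2\|A\|_F^4,\qquad\Lambda=C7^m.$$
In particular,
$$E\|U\|_F^4\le\Lambda^2D^2,\qquad\|EUU^{\rm T}\|_{\rm op}\le\Lambda D_2,\qquad\|EU^{\rm T}U\|_{\rm op}\le\Lambda D_1.$$

Let $W$ be the mean of $n$ independent copies of $U$. In the expansion of $E\,{\rm tr}\{(WW^{\rm T})^2\}$, the only nonzero terms have four equal indices or two pairs of equal indices. Two of the three pairings give ${\rm tr}\{(EUU^{\rm T})^2\}$ and ${\rm tr}\{(EU^{\rm T}U)^2\}$. The third is at most the second, because ${\rm tr}(B^2)\le\|B\|_F^2$. As $D_1\le n$,
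$$E\|W\|_{\rm op}^4\le\Lambda^2\Big(\frac{D^2}{n^3}+\frac{3D^2}{n^2D_1}\Big)\le\frac{4\Lambda^2D^2}{n^2D_1}.$$

Projection onto a convex set containing $M_\lambda$ gives $\|\Delta_\lambda\|_F^2\le\langle W,\Delta_\lambda\rangle$. The nuclear norm of $\Delta_\lambda$ is at most $2r_\lambda$, so
$$\|\Delta_\lambda\|_F^2\le\min(\|W\|_F^2,\ 4r_\lambda^2,\ 2r_\lambda\|W\|_{\rm op}).$$
With $x=7^mD/n$ and $y=r_\lambda^2$, we deduce that
$$E\|\Delta_\lambda\|_F^2\le C\min(x,\ y,\ 2^{-s/8}\sqrt{xy})\le C2^{-s\eta/4}\psi(x,y).$$

Fix the position of the largest $l_i$ and the values of the others, and sum over the largest using Lemma 3. Summing next over the other values, the position and $m$ bounds the total by
$$Cn^{-u}\sum_{m\ge1}m\,7^{mu}\Big(\frac{\rho^{2m}}{m!}\Big)^{1-u}\Big(\sum_{l\ge0}2^{-l\eta/4}\Big)^{m-1}\le Cn^{-u}.$$
This proves the first assertion.

For the second, take $b$ as in Section A.3 and $J=\lceil\rho\rceil$, so that $\mathcal B(\beta,\rho)\subset\mathcal B(b,J)$. Apply the plug-in and validation bounds, noting that the $L^1(\gamma)$ norm is at most $\|\cdot\|_\gamma$. ∎

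**Part (b).** Let $\mathcal R$ be the maximum risk, which we may assume finite. Then $\int\|\phi_n\|_\gamma^2d\gamma<\infty$, and $\Gamma f=\int\phi_n(y)f(y)\,d\gamma(y)$ defines a bounded operator on $L^2(\gamma)$. The bias at a point mass satisfies $\|(\Gamma-I)p_\theta\|_\gamma^2\le\mathcal R$.

Fix $m$, and let $s$ be a large integer. There are at least $c_ms^{m-1}2^s$ sets $\{k_1,\ldots,k_m\}$ with $k_i\in B_{l_i}$, $l_1<\cdots<l_m$ and $\sum l_i=s$. For each set put $t_i=\rho2^{-l_i\beta}$ and
$$f(y)=\prod_ie^{-t_i^2/2}\sinh(t_iy_{k_i}).$$
These functions are orthogonal to each other and to constants, and $\|f\|_\gamma^2=\prod\sinh(t_i^2)\ge\rho^{2m}2^{-2s\beta}$. Each is an average of functions $\pm p_\theta$ with $\theta\in\mathcal B(\beta,\rho)$, so $\|(\Gamma-I)f\|_\gamma^2\le\mathcal R$.

Suppose that $\mathcal R\le\rho^{2m}2^{-2s\beta}/4$. Then $\|\Gamma f\|_\gamma\ge\|f\|_\gamma/2$ for every such $f$. By Bessel's inequality, the variance of $\tilde p$ at $\theta=0$ is at least $c_ms^{m-1}2^s/(4n)$. In all cases, therefore,
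$$\mathcal R\ge c\min(2^{-2s\beta},\ s^{m-1}2^s/n).$$
Taking $2^s\asymp\{n/(\log n)^{m-1}\}^{1/(2\beta+1)}$ gives $\mathcal R\ge c(\log n)^{(m-1)u}n^{-u}$. Choose $m$ with $(m-1)u>A$. ∎

### A.5 Proof of Theorem 4

The next lemma is a form of an argument of Milman and Pisier (1987).

**Lemma 5.** Let $D$ be even, and let $F\subset\mathbb R^D$ be compact, convex and symmetric. Suppose that $F$ is covered by $e^D$ balls of radius $\delta$. Then some orthogonal projection of $F$ of rank $D/2$ has width at most $C\delta\sqrt D\log(2D)$.

*Proof.* Replace $F$ by its $\delta$-neighborhood, which is covered by $e^D$ balls of radius $2\delta$. By the theorem of Figiel, Tomczak-Jaegermann and Pisier (see Pisier 1989, chaps. 2 and 3), there is an invertible matrix $S$ with
$$E\|g\|_{SF}\cdot w(SF)\le CD\log(2D),$$
where $\|\cdot\|_{SF}$ is the norm with unit ball $SF$. By rotation and scaling, we may assume that $S$ is positive definite and that $E\|g\|_{SF}=\sqrt D$.

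Let $\lambda_1\ge\cdots\ge\lambda_D$ be the eigenvalues of $S^{-1}$. Let $V$ be the span of the first $k=D/2$ eigenvectors. Jensen's inequality gives $E\|g_V\|_{SF}\le\sqrt D$, so the mean of $\|\cdot\|_{SF}$ on the unit sphere of $V$ is at most $C$.

By polar integration and Jensen's inequality, $SF\cap V$ has at least the volume of a $k$-dimensional ball of radius $c$. Hence $F\cap V=S^{-1}(SF\cap V)$ has at least the volume of a ball of radius $c\lambda_k$. The covering assumption forces $\lambda_k\le C\delta$.

The projection of $F$ on $V^\perp$ is the image of $SF$ under an operator of norm at most $\lambda_k$. Its width is therefore at most $\lambda_kw(SF)$. ∎

**Upper bounds.** We show that the mixtures have entropy $O(\epsilon^{-q'})$ for every $q'>q$. By (A.2), after replacing $\Theta$ by $\sqrt3\Theta$, we may work in $L^2(\gamma)$.

Suppose first that $q\ge2$. The map $\theta\mapsto p_\theta$ is Lipschitz on $\Theta$, so its image has entropy $O(\epsilon^{-q'})$. In Hilbert space, such a bound with $q'>2$ passes to the convex hull (Carl, Kyrezi, and Pajor 1999), as required.

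Now suppose that $q<q'<2$, and choose $1/q'<\beta'<\beta<1/q$. Given $\epsilon$, project $\Theta$ on a subspace of dimension $2^{L+1}$ chosen so that no point moves by more than $\epsilon$. Each $p_G$ then moves by at most $C\epsilon$.

For every $D$, every orthogonal projection of $\Theta$ is covered by $e^D$ balls of radius $CD^{-\beta}$. Apply Lemma 5 repeatedly, each time to the projection on the remaining subspace. This splits off spaces $V_L,\ldots,V_1$ with $\dim V_l=2^l$, and leaves a plane $V_0$. The radius of a symmetric set is at most $\sqrt{\pi/2}$ times its width. Lemma 2 therefore applies with
$$r_l=w_l=C2^{l(1/2-\beta')},$$
where $C$ does not depend on $L$.

Put $\bar D_{\mathbf m}=\prod_l2^{(l+1)m_l}$. Then $\dim\mathcal H_{\mathbf m}\le\bar D_{\mathbf m}$, and
$$w(A_{\mathbf m})\le C^{|\mathbf m|}\bar D_{\mathbf m}^{1/2-\beta'}/\sqrt{\mathbf m!}.$$
Choose $\tau>0$ with $q'(\beta'-\tau)>1$, and set $\delta_{\mathbf m}=\epsilon\bar D_{\mathbf m}^{-\tau}(\mathbf m!)^{-1/4}$. Using Lemma 1 with $s=q'/2$, we have
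$$\sum_{\mathbf m\ne0}\delta_{\mathbf m}^2\le\epsilon^2\sum_{\mathbf m}\bar D_{\mathbf m}^{-2\tau}(\mathbf m!)^{-1/2},$$
$$\sum_{\mathbf m\ne0}\log\mathcal N(A_{\mathbf m},\delta_{\mathbf m})\le C\epsilon^{-q'}\sum_{\mathbf m}C^{|\mathbf m|}\bar D_{\mathbf m}^{1-q'(\beta'-\tau)}(\mathbf m!)^{-q'/4}.$$
Each series on the right is bounded, independently of $L$, by a convergent product of the form $\prod_{l\ge0}\sum_{i\ge0}(C2^{-cl})^i/(i!)^c$. The entropy bound follows.

Applying (A.4) to a net of radius $n^{-1/(2+q')}$ now gives $\mathcal E_n\le Cn^{-1/(2+q')}$ for every $q'>q$.

**Lower bounds.** For point masses in $\Theta$, Hellinger distance is comparable to Euclidean distance. The entropy exponent of the mixtures is thus at least $q$.

Let $0<q''<q$. For arbitrarily small $r$, some ball of radius $r$ contains points $x_1,\ldots,x_M\in\Theta$ that are $r/2$-separated, with $\log M\ge r^{-q''}$. Otherwise, successive refinement of covers over dyadic radii would give $q(\Theta)\le q''$.

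The points $(x_i-x_1)/2$, for $i\ge2$, belong to $\Theta$. They are $r/4$-separated and have norms in $[r/4,r]$. At least one sixth of them have norms in a common interval of length $r/8$, and the directions $\omega_i$ of these points are $1/8$-separated.

By convexity and symmetry, $\pm(r/4)\omega_i\in\Theta$. Lemma 4 gives $\mathcal E_n\ge cr$ for some $n\asymp r^{-2-q''}$, already for point masses. Letting $q''$ increase to $q$ completes the proof. ∎

## References

Birgé L. Approximation dans les Espaces Métriques et Théorie de l'Estimation. Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete. 1983; 65:181–237.

Cadre B. Supervised Classification of Diffusion Paths. Mathematical Methods of Statistics. 2013; 22:213–225.

Carl B, Kyrezi I, Pajor A. Metric Entropy of Convex Hulls in Banach Spaces. Journal of the London Mathematical Society. 1999; 60:871–896.

Carroll R, Delaigle A, Hall P. Deconvolution When Classifying Noisy Data Involving Transformations. Journal of the American Statistical Association. 2012; 107:1166–1177.

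Chevet S. Séries de Variables Aléatoires Gaussiennes à Valeurs dans $E\hat\otimes_\varepsilon F$. Séminaire sur la Géométrie des Espaces de Banach, École Polytechnique. 1978; Exposé 19.

Delaigle A, Meister A. Nonparametric Density Estimation for Intentionally Corrupted Functional Data. Statistica Sinica. 2021; 31. arXiv:1912.07879.

Devroye L, Lugosi G. Combinatorial Methods in Density Estimation. New York: Springer; 2001.

Do NT, Dao QH. Optimal Recovery From Moments and Polynomial-Time Density Estimation for Gaussian Location Mixtures. 2026. arXiv:2611.36890.

Doss N, Wu Y, Yang P, Zhou HH. Optimal Estimation of High-Dimensional Gaussian Location Mixtures. The Annals of Statistics. 2023; 51. arXiv:2002.05818.

Gadat S, Gerchinovitz S, Marteau C. Optimal Functional Supervised Classification With Separation Condition. Bernoulli. 2020; 26. arXiv:1801.03345.

Han Y, Shen Y, Wu Y. Self-Regularization and Structural Adaptation of NPMLE for Gaussian Mixture Models in All Dimensions. 2026. arXiv:2610.40566.

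He H, Cheng G. Sharp Proper Estimation of Fixed-Component Gaussian Location Mixtures in Polynomial Time. 2026. arXiv:2608.12701.

Janson S. Gaussian Hilbert Spaces. Cambridge: Cambridge University Press; 1997.

Jia Z, Polyanskiy Y, Wu Y. Entropic Characterization of Optimal Rates for Learning Gaussian Mixtures. Conference on Learning Theory. 2023. arXiv:2306.12308.

Kim AKH, Guntuboyina A. Minimax Bounds for Estimating Multivariate Gaussian Location Mixtures. Electronic Journal of Statistics. 2022; 16:1461–1484.

Meister A. Optimal Classification and Nonparametric Regression for Functional Data. Bernoulli. 2016; 22:1729–1744.

Milman VD, Pisier G. Gaussian Processes and Mixed Volumes. The Annals of Probability. 1987; 15:292–304.

Pisier G. The Volume of Convex Bodies and Banach Space Geometry. Cambridge: Cambridge University Press; 1989.

Saha S, Guntuboyina A. On the Nonparametric Maximum Likelihood Estimator for Gaussian Location Mixture Densities With Application to Gaussian Denoising. The Annals of Statistics. 2020; 48:738–762.

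Wang S, Shang Z, Cao G, Liu JS. Optimal Classification for Functional Data. 2021. arXiv:2103.00569.

Yatracos YG. Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy. The Annals of Statistics. 1985; 13:768–774.
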